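# Sharp tensor–vector product complexity of extreme Z-eigenvalues for approximation factors up to a small power of the dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Power methods and the sequential subspace projection method (SSPM) need a supersymmetric tensor $\mathcal A$ only through the products $\mathcal A\mathbf x^{m-1}$. We determine how many products are required to approximate the largest magnitude of a Z-eigenvalue within a factor $\alpha$, with probability $2/3$ for every tensor. For each fixed order $m\ge3$, all large dimensions $n$, and $1\le\alpha\le n^{c}$ with a small constant $c=c(m)>0$, the answer is
$$\Theta\big(n^{m-1}\alpha^{-4(m-1)/(2m-3)}\big).$$
The upper bound is attained by one projection on a random subspace, followed by the random phase of SSPM and a bounded number of 3-dimensional subproblems. Only products are counted; the remaining work is exponential in the dimension of the random subspace. The lower bound holds for all adaptive randomized algorithms, with exact products and unlimited computation.

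KEY WORDS: extreme Z-eigenvalue; supersymmetric tensor; subspace projection; random phase; tensor–vector product; lower bound

## 1. INTRODUCTION

The Z-eigenvalues of Qi [1] and Lim [2] extend the eigenvalues of symmetric matrices to tensors. The extreme ones determine the best rank one approximation of a tensor and decide whether it is positive definite.

Let $\mathcal A$ be a real supersymmetric tensor of order $m$ and dimension $n$. A real number $\lambda$ is a Z-eigenvalue if $\mathcal A\mathbf x^{m-1}=\lambda\mathbf x$ for some real unit vector $\mathbf x$. The largest magnitude of a Z-eigenvalue is
$$\|\mathcal A\|=\max_{|\mathbf x|=1}|\mathcal A\mathbf x^m|=\max\{|\lambda_{\max}|,|\lambda_{\min}|\},$$
where $|\cdot|$ is the Euclidean norm. For odd $m$ this equals $\lambda_{\max}$.

Several iterative methods are available, among them the power method [3] and its shifted version [4]. Hao, Cui and Dai [5] proposed SSPM, which solves the problem exactly on the plane spanned by $\mathbf x$ and $\mathcal A\mathbf x^{m-1}$. To leave local maximizers, they added a random phase, in which the plane is spanned by $\mathbf x$ and a random vector. They identified tensor–vector products as the main cost. Their analysis gives convergence to some Z-eigenpair under certain assumptions, but does not say how close its eigenvalue is to an extreme one.

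Computing $\|\mathcal A\|$ is NP-hard for $m\ge3$ [6]. Approximation algorithms that read the whole tensor are given in [7–9], and a conditional lower bound on running time in [10]. Barvinok [11] used random subspaces for a special class of polynomials. For matrices, $O(\log n)$ products give a constant factor [12]. Adaptive lower bounds were proved for matrix–vector products in [13] and for linear measurements in [14], where tensor recovery in few rounds is also discussed. The recent preprint [15] studies the number of adaptive vector queries needed to recover the spike of a random tensor.

The purpose of this paper is to find the exact trade-off between products and accuracy for arbitrary tensors. Let $N_m(n,\alpha)$ be the least $N$ for which some randomized algorithm, making at most $N$ adaptively chosen products, returns for every $\mathcal A$ a number in $[\|\mathcal A\|/\alpha,\|\mathcal A\|]$ with probability at least $2/3$.

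**Theorem 1.1.** *For every $m\ge3$ there are positive constants $c,C,n_0$ such that, for $n\ge n_0$ and $1\le\alpha\le n^c$,*
$$c\,\frac{n^{m-1}}{\alpha^{4(m-1)/(2m-3)}}\le N_m(n,\alpha)\le C\,\frac{n^{m-1}}{\alpha^{4(m-1)/(2m-3)}}. \tag{1.1}$$
*The algorithm for the upper bound also returns a unit vector $\mathbf x$, and its estimate is $|\mathcal A\mathbf x^m|$. The lower bound holds even for tensors with $\lambda_{\max}=-\lambda_{\min}$.*

Thus the cost has order $n^2/\alpha^{8/3}$ for $m=3$ and $n^3/\alpha^{12/5}$ for $m=4$. We know of no earlier appearance of these exponents. Our algorithm chooses all but boundedly many of its products in advance. So, in this range, adaptivity has no effect like the one that Krylov methods achieve for matrices.

The paper is organized as follows. Section 2 describes the method and Section 3 analyzes it. The lower bound is proved in Section 4, and Section 5 contains conclusions. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.

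## 2. A SUBSPACE PROJECTION METHOD WITH RANDOM PHASE

We explain the idea in Subsection 2.1 and state the algorithm in Subsection 2.2.

### 2.1. Description of the method

Put
$$F(\mathbf x)=|\mathcal A\mathbf x^{m-1}|^2,\qquad \kappa=2m-2=\deg F .$$
On a $k$-dimensional subspace, the map $\mathbf x\mapsto\mathcal A\mathbf x^{m-1}$ can be interpolated from $\binom{k+m-2}{m-1}$ products. Maximizing $|\mathcal A\mathbf x^m|$ on a random subspace gives only about $(k/n)^{m/2}\|\mathcal A\|$ when $\mathcal A$ has rank one. We look instead for the largest and smallest values of $F$ on the subspace.

These values differ by at least about $(k/n)^{m-1}\|\mathcal A\|^2$. Along a random plane through either extreme point, the slope of $F$ is at most about $\sqrt{k/n}\,|\nabla F|$. The random phase must therefore meet a point where $|\nabla F|$ is at least about $(k/n)^{m-3/2}\|\mathcal A\|^2$. A 3-dimensional subproblem turns this large gradient into a large value of $|\mathcal A\mathbf x^m|$.

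### 2.2. The algorithm

Let $2\le k\le n$. Fix a $1/(4\kappa)$-net $\mathcal N$ of the unit sphere of $\mathbb R^k$ with at most $(16m)^k$ points.

**Algorithm 2.1**

Step 1. Draw $G\in\mathbb R^{n\times k}$ with independent $N(0,1/n)$ entries, and interpolate $\mathbf l\mapsto\mathcal A(G\mathbf l)^{m-1}$. Let $\mathbf x_+$ maximize and $\mathbf x_-$ minimize $F$ on $\{G\mathbf l:\mathbf l\in\mathcal N\}$.

Step 2. Draw $\mathbf u\sim N(0,I/n)$. Form the *sample points*
$$\mathbf y=\cos\theta_i\,\mathbf x_\pm+\sin\theta_i\,\mathbf u,\qquad \theta_i=2\pi i/(2\kappa+1),\quad 0\le i\le2\kappa .$$

Step 3. For each sample point, compute $\mathbf w=\mathcal A\mathbf y^{m-1}$ and $\mathbf p=\mathcal A\mathbf y^{m-2}\mathbf w$. Maximize $|\mathcal A\mathbf x^m|$ over the unit vectors of $\operatorname{span}\{\mathbf y,\mathbf w,\mathbf p\}$.

Step 4. Output the best vector found in Step 3.

*Remark 1.* The vector $\mathbf p$ is obtained by interpolating $\mathcal A(\mathbf y+t\mathbf w)^{m-1}$ in $t$. The total number of products is $\binom{k+m-2}{m-1}+O(m^3)$. The search over $\mathcal N$ uses no products, but takes time exponential in $k$.

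*Remark 2.* SSPM, applied to $\mathcal A$ or $-\mathcal A$, can be started at the output. Since SSPM is monotone, any Z-eigenpair to which it converges inherits the guarantee below. Those further products are not included in our count.

## 3. ANALYSIS OF THE ALGORITHM

We first bound $F(\mathbf x_+)-F(\mathbf x_-)$ from below and from above.

**Lemma 3.1.** *With probability at least $9^{-\kappa}/4$,*
$$F(\mathbf x_+)-F(\mathbf x_-)\ge c\,(k/n)^{m-1}\|\mathcal A\|^2 .$$

*Proof.* Let $\mathbf v$ be a unit Z-eigenvector with $F(\mathbf v)=\|\mathcal A\|^2$, and let $\mathbf a=G^T\mathbf v$. With probability at least $1/2$ we have $|\mathbf a|^2\ge k/(2n)$. Condition on such an $\mathbf a$.

Choose orthonormal vectors $\mathbf e=\mathbf a/|\mathbf a|$ and $\mathbf e'$ in $\mathbb R^k$. Then $G\mathbf e=|\mathbf a|\mathbf v+\mathbf z$ and $G\mathbf e'=\mathbf z'$, where $\mathbf z,\mathbf z'$ are independent with law $N(0,(I-\mathbf v\mathbf v^T)/n)$. Define
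$$\Delta=\frac1\pi\int_0^{2\pi}F(\cos\theta\,G\mathbf e+\sin\theta\,G\mathbf e')\cos\kappa\theta\,d\theta .$$
The polynomial $\varphi(t)=\mathbb EF(t\mathbf v+\mathbf z)$ has leading term $\|\mathcal A\|^2t^\kappa$. The value of $F$ in the integrand has mean $\varphi(|\mathbf a|\cos\theta)$. Hence
$$\mathbb E\Delta=2^{1-\kappa}|\mathbf a|^\kappa\|\mathcal A\|^2 .$$
Since $\Delta$ is a polynomial of degree at most $\kappa$ in Gaussian variables, hypercontractivity [16] gives $\mathbb E\Delta^4\le9^\kappa(\mathbb E\Delta^2)^2$. By the Paley–Zygmund inequality, $|\Delta|\ge\mathbb E\Delta/2$ with probability at least $9^{-\kappa}/2$.

Let $o$ be the oscillation of $F(G\mathbf l)$ on the unit sphere. Then $|\Delta|\le o$. By Bernstein's inequality for trigonometric polynomials, the slope of $F(G\mathbf l)$ along great circles is at most $\kappa o/2$. Its oscillation on $\mathcal N$ is therefore at least $o/2$. □

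The next proof uses the Gaussian rotation argument of Maurey and Pisier [17].

**Lemma 3.2.** *With probability at least $1-9^{-\kappa}/8$, all sample points satisfy $|\mathbf y|\le C$, and*
$$F(\mathbf x_+)-F(\mathbf x_-)\le C\sqrt{k/n}\,\max_{\mathbf y}|\nabla F(\mathbf y)| .$$

*Proof.* For fixed $\mathbf l\in\mathcal N$ and $i$, the vectors
$$\mathbf y=\cos\theta_i\,G\mathbf l+\sin\theta_i\,\mathbf u,\qquad \mathbf y'=-\sin\theta_i\,G\mathbf l+\cos\theta_i\,\mathbf u$$
are independent with law $N(0,I/n)$. Except with probability $3e^{-t^2/2}$,
$$|\mathbf y|\le1+t/\sqrt n,\qquad |\nabla F(\mathbf y)^T\mathbf y'|\le t\,|\nabla F(\mathbf y)|/\sqrt n .$$
Take $t=C\sqrt k$ and apply a union bound over all $\mathbf l$ and $i$.

The derivative of $\theta\mapsto F(\cos\theta\,\mathbf x_\pm+\sin\theta\,\mathbf u)$ is a trigonometric polynomial of degree at most $\kappa$. By interpolation, its maximum modulus is at most $2\kappa+1$ times its largest modulus at the nodes $\theta_i$. Integrating over $[0,\pi/2]$ bounds $|F(\mathbf x_\pm)-F(\mathbf u)|$, and the claim follows. □

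**Theorem 3.3.** *Let $m\ge3$ and $2\le k\le n$. For every $\mathcal A$, with probability at least $9^{-\kappa}/8$, the output of Algorithm 2.1 satisfies*
$$|\mathcal A\mathbf x^m|\ge c\,(k/n)^{(2m-3)/4}\|\mathcal A\| .$$

*Proof.* Suppose that the conclusions of both lemmas hold. Since $\nabla F(\mathbf y)=\kappa\mathbf p$, some sample point has $|\mathbf y|\le C$ and $|\mathbf p|\ge c(k/n)^{m-3/2}\|\mathcal A\|^2$.

Let $\mu$ be the optimal value of its subproblem. By Banach's theorem [18], the symmetric multilinear form of $\mathcal A$ also has norm $\mu$ on $\operatorname{span}\{\mathbf y,\mathbf w,\mathbf p\}$. The identities $|\mathbf w|^2=\mathcal A\mathbf y^{m-1}\mathbf w$ and $|\mathbf p|^2=\mathcal A\mathbf y^{m-2}\mathbf w\mathbf p$ then give
$$|\mathbf w|\le\mu|\mathbf y|^{m-1},\qquad |\mathbf p|\le\mu|\mathbf y|^{m-2}|\mathbf w|\le\mu^2|\mathbf y|^{2m-3}.$$
This proves the bound. □

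To obtain the upper bound in (1.1), take $k=\lceil Cn\alpha^{-4/(2m-3)}\rceil$ and keep the best result of a bounded number of independent runs. If this $k$ exceeds $n$, then $\alpha$ is bounded. In that case, interpolate the whole tensor from $O(n^{m-1})$ products and solve the problem exactly.

## 4. A LOWER BOUND FOR ALL METHODS

Subsection 4.1 reduces the problem to a test between two random tensors. Subsection 4.2 contains two lemmas of multilinear algebra. Subsection 4.3 deals with adaptivity, and Subsection 4.4 completes the proof.

We use the spiked tensor model of [19] and a likelihood ratio, as in [13, 20]. The study of two copies of the spike at a prescribed overlap goes back to Franz and Parisi [21]. Vectors are not set in bold in this section.

### 4.1. A testing problem

Let $d=\lfloor n/m\rfloor$. To $\mathcal B\in(\mathbb R^d)^{\otimes m}$ attach the supersymmetric tensor defined by
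$$\mathcal Ax^m=\langle\mathcal B,x_1\otimes\cdots\otimes x_m\rangle,$$
where $x_1,\dots,x_m$ are the first $m$ blocks of length $d$ of $x$. Then $\lambda_{\max}=-\lambda_{\min}=m^{-m/2}\|\mathcal B\|$, where $\|\mathcal B\|$ is the norm of $\mathcal B$ as a multilinear form. The product $\mathcal Ax^{m-1}$ is determined by the inner products of $\mathcal B$ with the $md$ tensors
$$x_1\otimes\cdots\otimes x_{j-1}\otimes e_i\otimes x_{j+1}\otimes\cdots\otimes x_m . \tag{4.1}$$

Let $\Omega$ be the product of $m$ spheres of radius $\sqrt d$ in $\mathbb R^d$, with uniform measure $\pi$. For $g,g'\in\Omega$ and $J\subset\{1,\dots,m\}$, put
$$\Phi_J(g)=\bigotimes_{j\in J}g_j,\qquad \Phi=\Phi_{\{1,\dots,m\}},\qquad \xi(g,g')=\big(g_j^Tg_j'/\sqrt d\big)_{j=1}^m .$$
Let $\mathcal W$ have independent standard normal entries. For $\gamma\ge1$ and $\beta=\gamma d^{(1-m)/2}$, consider
$$H_0:\ \mathcal B=\mathcal W,\qquad\qquad H_1:\ \mathcal B=\mathcal W+\beta\Phi(g),\quad g\sim\pi .$$

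Fix a deterministic algorithm with $N$ products. Orthonormalize the tensors (4.1) as they occur, replacing each dependent one by zero. This gives $Q_1,\dots,Q_R$ with $R=mdN$, each determined by the earlier answers. Answer a zero tensor with independent standard normal noise. Under $H_0$ the answers are then independent standard normal variables. Under $H_1$, the $i$th answer is shifted by $\beta\langle Q_i,\Phi(g)\rangle$.

All probabilities over the answers will be taken under $H_0$. Realize the answers as the unit increments of a Brownian motion $Y$. Put $Q(t)=Q_i$ on $(i-1,i]$, and define
$$a_t(g)=\beta\langle Q(t),\Phi(g)\rangle,\qquad L_t(g)=\exp\Big(\int_0^ta_s\,dY_s-\frac12\int_0^ta_s^2\,ds\Big),\qquad Z_t=\int L_t\,d\pi .$$
Then $Z_R$ is the likelihood ratio of the answers. Also put
$$\Pi_t=\int_0^tQ(s)Q(s)^Tds,\qquad K_t(g,g')=\beta^2\langle\Pi_t\Phi(g),\Phi(g')\rangle .$$
We have $0\preceq\Pi_t\preceq I$. The range of $\Pi_t$ lies in the span $V$ of the tensors (4.1) that belong to the $N$ products.

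### 4.2. Two lemmas of multilinear algebra

The first lemma is the source of the exponent. It uses only dimensions, so near dependence among the tensors (4.1) does no harm.

**Lemma 4.1.** *Let $0\preceq\Pi\preceq I$ have range in $V$. Let $G,G'$ be jointly Gaussian standard normal vectors in $\mathbb R^{md}$ with $\mathbb EGG'^T=\Gamma$. Then, for a constant $C_0\ge1$,*
$$\mathbb E\langle\Pi\Phi(G),\Phi(G')\rangle\le C_0N^{(2m-3)/(2m-2)}\sqrt d\,\|\Gamma\|_F^2 .$$

*Proof.* Put $\vartheta=1/(2m-2)\le1/4$ and $u=\|\Gamma\|_F^2$. Let $P=\bigotimes P_j$, where the $P_j$ are orthogonal projections of ranks $k_j$. By (4.1),
$$\operatorname{tr}(\Pi P)\le\dim(PV)\le\min\Big\{N\sum_jk_j,\ \prod_jk_j\Big\}.$$
The minimum is at most
$$\sum_jk_j\min\Big\{N,\prod_{i\ne j}k_i\Big\}\le N^{1-\vartheta}\sum_jk_j\prod_{i\ne j}k_i^\vartheta .$$

Now let $0\preceq S_j\preceq I$ and $\|S_j\|_F^2\le u$. Write $S_j=\int_0^1P_j(\tau)\,d\tau$, where $P_j(\tau)$ projects on the eigenvalues above $\tau$. Its rank satisfies $k_j(\tau)\le u/\tau^2$. Hence $\int_0^1k_j^\vartheta\le2u^\vartheta$, and also $\int_0^1k_j=\operatorname{tr}S_j\le\sqrt{du}$. Integrating the previous bound gives
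$$\operatorname{tr}\big(\Pi\textstyle\bigotimes_jS_j\big)\le m2^{m-1}N^{1-\vartheta}\sqrt d\,u . \tag{4.2}$$

By Wick's formula [16], $\mathbb E\Phi(G)\Phi(G')^T$ is a sum of $m!$ matrices $T$. Each is a tensor product of $d\times d$ blocks of $\Gamma$, composed with a permutation of the modes. The polar decomposition and the Cauchy–Schwarz inequality give
$$|\operatorname{tr}(\Pi T)|^2\le\operatorname{tr}\big(\Pi(T^TT)^{1/2}\big)\operatorname{tr}\big(\Pi(TT^T)^{1/2}\big).$$
Since $\|\Gamma\|\le1$, (4.2) applies to both factors. □

The second lemma will reduce other pairs $(g,g')$ to Gaussian pairs. Let $\mathcal P$ consist of $(\sum_j\xi_j)^2$ and the polynomials $\prod_{j\in J}\xi_j^4$. Call a probability measure $\sigma$ on $\Omega$ *$\eta$-regular* if
$$\mathbb E_{\sigma\otimes\sigma}P(\xi)\le\mathbb E_{\pi\otimes\pi}P(\xi)+\eta\qquad\text{for all }P\in\mathcal P .$$
Rotation invariance gives $\mathbb E_{\sigma\otimes\pi}P=\mathbb E_{\pi\otimes\pi}P$. Expanding the squares, we find that such a measure satisfies
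$$\big|\mathbb E_\sigma\Phi_J^{\otimes4}-\mathbb E_\pi\Phi_J^{\otimes4}\big|^2\le\eta d^{2|J|},\qquad \|\mathbb E_\sigma gg^T-I\|_F^2\le\eta d . \tag{4.3}$$

An *elementary form* is a function $y(g,g')=g_j^TDg'_{j'}/d$ with $\|D\|\le1$. It takes values in $[-1,1]$. The following decomposition is in the spirit of weak regularity [22].

**Lemma 4.2.** *There is a constant $C_1$ with the following property. Let $|J|=|J'|=k\ge1$ and $0<\epsilon\le1/2$. Let $E$ map the modes $J$ linearly to the modes $J'$, with $\|E\|\le1$. Then there is a polynomial $\Psi$ of degree at most $k$ in at most $\epsilon^{-C_1}$ elementary forms, whose coefficients have absolute sum at most $\epsilon^{-C_1}$, such that*
$$\mathbb E_\rho\big|d^{-k}\langle E\Phi_J(g),\Phi_{J'}(g')\rangle-\Psi\big|\le\epsilon+\epsilon^{-C_1}(\eta+1/d)^{1/8}$$
*for every probability measure $\rho$ on $\Omega^2$ with $\eta$-regular first marginal.*

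*Proof.* We use induction on $k$. For $k=1$ the given function is an elementary form. Let $k\ge2$ and fix $j'\in J'$. For $I\subset J$, let $E^{[I]}$ be the unfolding of $E$ whose rows are indexed by the output mode $j'$ and the input modes $I$. Note that $\|E\|_F\le d^{k/2}$.

First we split $E$. Let $0<\delta<1$. For each $j\in J$, at most $\delta^{-2}$ singular values $s$ of $E^{[\{j\}]}$ are at least $\delta d^{k/2}$. Each contributes a term $sD\otimes H$ with $\|D\|_F=\|H\|_F=1$. Here $D$ maps mode $j$ to mode $j'$, and $H$ acts between the remaining modes. The singular vector equations and $\|E\|\le1$ give
$$s\|D\|\le\|H\|_*\le d^{(k-1)/2},\qquad s\|H\|\le\|D\|_*\le d^{1/2}.$$
After rescaling, the term is $c'D\otimes H$ with $\|D\|=\|H\|=1$ and $c'\le1/\delta$.

Subtract all these terms, for all $j$, and call the remainder $E_0$. Then $\|E_0\|\le M:=1+k\delta^{-3}$ and $\|E_0\|_F\le(k+1)d^{k/2}$. We claim that
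$$\|E_0^{[I]}\|\le d^{k/2}(\delta+M/\sqrt d)\qquad\text{for every }I\subset J. \tag{4.24}$$

Suppose $|I|\ne1$. A product of a unit row tensor and a unit column tensor, viewed as a map from $J$ to $J'$, has rank at most $d^{k-1}$. Its nuclear norm is therefore at most $d^{(k-1)/2}$, which gives the claim.

Suppose $I=\{j\}$. Subtracting the terms that belong to $j$ leaves norm at most $\delta d^{k/2}$. Consider a rescaled $D\otimes H$ that belongs to another input mode, and contract it with a matrix $X$ on the modes $(j',j)$, where $\|X\|_F=1$. The result consists of the contractions of $H$ in mode $j$ with the rows of $D^TX$. A contraction with a row $f$ has rank at most $d^{k-2}$ and spectral norm at most $|f|$. Since $\|D^TX\|_F\le1$, we get $\|(D\otimes H)^{[\{j\}]}\|\le d^{(k-2)/2}$. This proves the claim.

Next we estimate the remainder. Arrange $E_0\Phi_J(g)$ as a $d\times d^{k-1}$ matrix $B$ with row mode $j'$, and put $f(g)=\operatorname{tr}(BB^T)^2$. For every $g'\in\Omega$,
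$$|\langle E_0\Phi_J(g),\Phi_{J'}(g')\rangle|\le d^{k/2}f(g)^{1/4}.$$
The function $f$ is nonnegative and homogeneous of degree four in each $g_j$, $j\in J$. So $\mathbb E_\pi f$ is at most its mean for standard Gaussian $g$.

Wick's formula expresses that mean as $3^k$ terms. In each term, every input mode chooses a pairing of the four copies of $B$. Let $I$ be the set of input modes whose pairing differs from that of the column indices of $B$. The term is the inner product of $E_0^{[I]}E_0^{[I]T}$ with a rearrangement of its own entries. It is thus at most $\|E_0^{[I]}\|^2\|E_0\|_F^2$.

Moreover, $f=\langle(E_0\Phi_J)^{\otimes4},\mathcal J\rangle$, where $\mathcal J$ has $d^{2k}$ entries equal to one and the rest zero. Combining the claim with (4.3), for $\eta$-regular $\sigma$ we obtain
$$d^{-2k}\,\mathbb E_\sigma f\le C(\delta+M/\sqrt d)^2+M^4\sqrt\eta .$$
With $\delta=c\epsilon^2$, the remainder contributes at most $\epsilon/2+CM(\eta+1/d)^{1/8}$ to the error.

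Finally, apply the induction hypothesis to each $H$ with tolerance $\epsilon\delta^3/(2k)$, and multiply by $c'$ and by the elementary form of $D$. The coefficients $c'$ sum to at most $k\delta^{-3}$, so the stated bounds follow. □

### 4.3. Estimates along an adaptive run

From now on assume that $d$ is large and
$$\gamma\le d^{c_1},\qquad C_0\gamma^2\big(N/d^{m-1}\big)^{(2m-3)/(2m-2)}\le1/8 . \tag{4.4}$$
Set
$$q=(8\gamma^2)^{-1/(m-2)},\qquad \epsilon=\frac{q^2}{100m\gamma^2},\qquad \ell=(\gamma\log d)^{C_2},\qquad w=e^{-4\ell}.$$
Choose $C_2\ge2$ so that a cube $[-1,1]^p$ with $p\le\epsilon^{-C_1}+m$ can be divided into at most $e^\ell/2$ cubes of side at most $\epsilon^{C_1+1}$. Write
$$\mathcal L=\{(g,g'):|\xi(g,g')|\ge q\sqrt d\}$$
for the set of pairs with large overlap.

The symbol $\tilde O$ hides a factor $(\gamma\log d)^C$. A quantity is *negligible* if it is $\tilde O(d^{-c})$. The constant $c_1>0$ is chosen last. It is so small that each of the finitely many negligible quantities below is less than any required fixed power of $1/(\gamma\log d)$.

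Let $\psi>0$ be a fixed function on $\Omega^r$ with $\int\psi\,d\pi^{\otimes r}\le1$. The process
$$M_t^\psi=\int\psi\,\prod_aL_t(g^a)\,\exp\Big(-\sum_{a<b}K_t(g^a,g^b)\Big)d\pi^{\otimes r}$$
is a nonnegative continuous martingale. Indeed, apart from $\psi$, its integrand is the exponential martingale of $\sum_aa_t(g^a)$. By the maximal inequality, it reaches $e^\ell$ with probability at most $e^{-\ell}$.

Whenever $M^\psi_t\le e^\ell$, Jensen's inequality gives
$$\mathbb E_\nu\log\psi\le\mathbb E_\nu\sum_{a<b}K_t(g^a,g^b)+\ell+\log\Lambda \tag{4.5}$$
for every probability measure $\nu\le\Lambda(L_t\pi)^{\otimes r}$. This holds for each run separately, so $\nu$ may depend on all the answers.

We use three kinds of functions $\psi$. They rely on two standard bounds [23]:
$$\mathbb E_\pi e^{x^Tg}\le e^{|x|^2/2},\qquad \mathbb E_\pi e^{f-\mathbb E_\pi f}\le e^{\operatorname{Lip}(f)^2}.$$

(a) For $r=2$, take $\psi=2^{-m/2}e^{|\xi|^2/4}$.

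(b) Let $P\in\mathcal P$, $b=d^{1/(128m)}$, $p=\lceil d^{1/4}\rceil$ and $h=d^{-1/8}$. Let $\phi$ be $P$ composed with the projection on the ball of radius $b$. Then $0\le\phi\le P$ and $\operatorname{Lip}(\phi)\le Cb^{4m}$. For $r=2p$, take
$$\log\psi=h\sum_{a\le p<a'}\big(\phi(\xi(g^a,g^{a'}))-\mathbb E_{\pi\otimes\pi}\phi\big)-h^2\operatorname{Lip}(\phi)^2p^2\Theta .$$
Here $\Theta$ is the largest spectral norm of the $m$ Gram matrices $(g_j^{aT}g_j^{a'}/d)_{a,a'\le p}$. Given $g^1,\dots,g^p$, the function $\sum_{a\le p}\phi(\xi(g^a,\cdot))$ has Lipschitz constant at most $\operatorname{Lip}(\phi)\sqrt{p\Theta}$. Hence $\int\psi\le1$.

(c) Let $\mathcal D$ be a $1/d$-net, in spectral norm, of the $md\times md$ matrices of norm at most $1/2$, with $\log|\mathcal D|\le Cd^2\log d$. For $s=\lceil d^{5/4}\rceil$ and $r=2s$, take
$$\psi=\frac1{|\mathcal D|}\sum_{D\in\mathcal D}\exp\Big(\sum_{a\le s}g^{aT}Dg'^a-s\|D\|_F^2\Big).$$
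Here $\int\psi\le1$, because $\mathbb E_{\pi\otimes\pi}e^{g^TDg'}\le\det(I-DD^T)^{-1/2}\le e^{\|D\|_F^2}$.

Put $t_i=id^{-3}$. Let $\tau_0$ be the first time at which one of these martingales reaches $e^\ell$, or $Y$ has moved by $1/d$ since the preceding grid time $t_i$. Then $\mathbb P(\tau_0\le R)=o(1)$. Since $|a_t|\le\gamma\sqrt d$, we also have
$$L_t\le2L_{t_i}\qquad\text{for } t_i\le t\le\min\{t_{i+1},\tau_0\}. \tag{4.6}$$

In the next two lemmas, fix a run and a time $t\le\min\{\tau_0,R\}$, and drop the index $t$. Call a probability measure $\sigma$ *admissible* if $\sigma\le e^{2\ell}L\pi$ and $(\sigma\otimes\sigma)(\mathcal L)\le e^{-\ell}$.

**Lemma 4.3.** *Every admissible $\sigma$ satisfies $\beta^2|\mathbb E_\sigma\Phi|^2=\tilde O(d^{-1/2})$ and is $\eta$-regular for a negligible $\eta$.*

*Proof.* For an integer $0\le i\le2m$, let $\nu$ be the probability measure proportional to $(1+|\xi|^2)^i\,\sigma\otimes\sigma$. Then $\nu\le e^{5\ell}(L\pi)^{\otimes2}$ and $\nu(\mathcal L)\le e^{-\ell/2}$.

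The kernels $(1+|\xi|^2)^i$ and $\langle(I-\Pi)\Phi(g),\Phi(g')\rangle$ are positive semidefinite. By the Schur product theorem, so is their product. Therefore
$$\mathbb E_\nu K\le\beta^2\,\mathbb E_\nu\langle\Phi(g),\Phi(g')\rangle=\gamma^2d^{1-m/2}\,\mathbb E_\nu\prod_j\xi_j\le\tfrac18\mathbb E_\nu|\xi|^2+1 .$$
The last step uses the definition of $q$ outside $\mathcal L$, and the bound $\gamma^2d$ on $\mathcal L$.

Now (4.5) with (a) gives $\mathbb E_\nu|\xi|^2\le C\ell$. Induction on $i$ yields
$$\mathbb E_{\sigma\otimes\sigma}(1+|\xi|^2)^{2m+1}=\tilde O(1). \tag{4.7}$$
As $m\ge3$, it follows that
$$\beta^2|\mathbb E_\sigma\Phi|^2=\gamma^2d^{1-m/2}\,\mathbb E_{\sigma\otimes\sigma}\prod_j\xi_j=\tilde O(d^{-1/2}).$$

Next apply (4.5) with (b) and $\nu=\sigma^{\otimes2p}$. Bounding the off-diagonal parts of the Gram matrices in Frobenius norm gives $\mathbb E_\nu\Theta\le1+\tilde O(p/\sqrt d)$. Each term $\mathbb E_\nu K$ is $\tilde O(d^{-1/2})$. After division by $hp^2$,
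$$\mathbb E_{\sigma\otimes\sigma}\phi-\mathbb E_{\pi\otimes\pi}\phi\le\tilde O\big(hb^{8m}+d^{-1/2}/h+1/(hp)\big)=\tilde O(d^{-1/16}).$$
Finally, (4.7) gives $\mathbb E_{\sigma\otimes\sigma}(P-\phi)=\tilde O(1/b)$. □

For a measurable $U\subset\Omega$, define the weight of the neighbors of $g$ in $U$ by
$$\omega(g;U)=\int_U\mathbf 1_{\mathcal L}(g,g')\,L(g')\,d\pi(g').$$
The following lemma says that little mass can cross the level $w$ at any one time.

**Lemma 4.4.** *If $\omega(g;U)\le2w$ for all $g\in U$, then $S=\{g\in U:\omega(g;U)\ge w\}$ satisfies $\int_SL\,d\pi<e^{-\ell}$.*

*Proof.* Suppose that $z=\int_SL\,d\pi\ge e^{-\ell}$. Draw $g$ from $L\pi$ conditioned on $S$. Then draw $g'$ from $L\pi$ conditioned on $g'\in U$ and $(g,g')\in\mathcal L$. The law $\rho_0$ of the pair is at most $(zw)^{-1}(L\pi)^{\otimes2}$. Both of its marginals are at most $(2/z)\mathbf 1_UL\pi$; for the second marginal this uses $\omega(g';U)\le2w$.

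Apply Lemma 4.2 to $\Pi$. Let $y$ be the vector of the resulting elementary forms, together with the $m$ forms $g_j^Tg_j'/d$. Some cube of side at most $\epsilon^{C_1+1}$ contains $y$ with $\rho_0$-probability at least $2e^{-\ell}$. Let $\rho$ be $\rho_0$ conditioned on this event. Then $\rho\le e^{6\ell}(L\pi)^{\otimes2}$. Both marginals of $\rho$ are at most $e^{2\ell}\mathbf 1_UL\pi$, and they are admissible because $2we^{2\ell}\le e^{-\ell}$.

Let $\Gamma_\rho=\mathbb E_\rho gg'^T$, and let $\Sigma,\Sigma'$ be the second moment matrices of the marginals. We can write $\Gamma_\rho=\Sigma^{1/2}\Gamma\Sigma'^{1/2}$ with $\|\Gamma\|\le1$. By (4.3) and $\operatorname{tr}\Sigma'=md$,
$$\|\Gamma_\rho-\Gamma\|_*\le\sqrt{md}\,\big(\|\Sigma^{1/2}-I\|_F+\|\Sigma'^{1/2}-I\|_F\big)\le2d\sqrt{m\eta}. \tag{4.8}$$
We derive three incompatible estimates. In them, $\zeta$ stands for a negligible quantity.

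First, $\rho$ is supported on $\mathcal L$, and each $g_j^Tg'_j/d$ varies by at most $\epsilon$ on the chosen cube. With (4.8), this gives
$$\|\Gamma\|_F^2\ge\frac1d\sum_j(\operatorname{tr}\Gamma_{jj})^2\ge d(q-\sqrt m\,\epsilon-\zeta)^2\ge\frac{dq^2}4 . \tag{4.9}$$

Second, apply (4.5) with (c) and $\nu=\rho^{\otimes s}$. Each of the $s$ pairs contributes $\mathbb E_\rho K$. Two points from different pairs are independent, so by Lemma 4.3 they contribute $\tilde O(d^{-1/2})$. After division by $s$, every $D\in\mathcal D$ satisfies
$$\langle D,\Gamma_\rho\rangle-\|D\|_F^2\le\mathbb E_\rho K+\tilde O\big(sd^{-1/2}+d^2/s+1\big)=\mathbb E_\rho K+\tilde O(d^{3/4}).$$
Take $D$ within $1/d$ of $\Gamma/2$. Replacing it by $\Gamma/2$ changes the left side by at most $2m$. Using (4.8), we obtain
$$\tfrac14\|\Gamma\|_F^2\le\mathbb E_\rho K+\zeta d . \tag{4.10}$$

Third, let $(G,G')$ be the Gaussian pair with cross-covariance $\Gamma$. Let $\rho'$ be the law obtained by rescaling each of its blocks to length $\sqrt d$. Both marginals of $\rho'$ equal $\pi$. Rescaling changes each elementary form, and also $d^{-m}\langle\Pi\Phi(G),\Phi(G')\rangle$, by $O(d^{-1/2})$ in mean absolute value. An elementary form of $(G,G')$ has variance at most $2/d$.

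By (4.8), the mean distance of $y$ from $\mathbb E_\rho y$ under $\rho'$ is therefore negligible. Under $\rho$, each coordinate of $y$ is within $\epsilon^{C_1+1}$ of its mean. The polynomial $\Psi$ has Lipschitz constant at most $m\epsilon^{-C_1}$ in the maximum norm. Hence
$$|\mathbb E_\rho\Psi-\mathbb E_{\rho'}\Psi|\le m\epsilon+\zeta .$$
Use Lemma 4.2 for both $\rho$ and $\rho'$, followed by Lemma 4.1 and (4.4). This gives
$$\mathbb E_\rho K\le\tfrac18\|\Gamma\|_F^2+\gamma^2d\big((m+2)\epsilon+\zeta\big). \tag{4.11}$$

Together, (4.10) and (4.11) imply $\|\Gamma\|_F^2/d\le8(m+2)\gamma^2\epsilon+\zeta<q^2/5$. This contradicts (4.9). □

### 4.4. Proof of the lower bound

**Theorem 4.5.** *Let $m\ge3$ and assume (4.4). As $d\to\infty$, the total variation distance between the answers under $H_0$ and under $H_1$ tends to zero, uniformly over algorithms with $N$ products.*

*Proof.* Write $\omega_t$ for $\omega$ at time $t$. By (a) and Markov's inequality,
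$$\omega_0(g;\Omega)\le2^{m/2}e^{-q^2d/4}<w .$$
Set $U_0=\Omega$, and for $i\ge1$ define
$$S_i=\{g\in U_{i-1}:\omega_{t_i}(g;U_{i-1})\ge w\},\qquad U_i=U_{i-1}\setminus S_i .$$
By (4.6),
$$\omega_t(g;U_i)\le2w\qquad\text{for } g\in U_i,\quad t_i\le t\le\min\{t_{i+1},\tau_0\}. \tag{4.12}$$
Lemma 4.4 thus gives $\int_{S_i}L_{t_i}\,d\pi<e^{-\ell}$ whenever $t_i\le\min\{\tau_0,R\}$.

After time $t_i$, the process $\int_{S_i}L_t\,d\pi$ is a nonnegative martingale. On the event $t_i\le\tau_0$, it ever exceeds $e^{-\ell/2}$ with conditional probability at most $e^{-\ell/2}$. There are at most $md^{m+3}$ grid times, and $\ell\ge\log^2d$. So, with probability $1-o(1)$, we have $\tau_0>R$ and
$$\int_{\Omega\setminus U_i}L_t\,d\pi\le d^{-2}\qquad\text{for all } t_i\le t\le R. \t(4.13)$$

Let $v_t=\beta\int L_t\Phi\,d\pi$. This is a continuous martingale with $v_0=0$, and $dZ_t=\langle Q(t),v_t\rangle\,dY_t$. Let $\tau$ be the first time at which $|Z_t-1|=1/2$, or $|v_t|=d^{-1/8}$, or $t=R$. The Itô isometry, conditional Jensen's inequality and $\Pi_\tau\preceq I$ give
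$$\mathbb E(Z_\tau-1)^2=\mathbb E\int_0^\tau\langle Q(t),v_t\rangle^2dt\le\mathbb E\int_0^\tau\langle Q(t),v_\tau\rangle^2dt\le\mathbb E|v_\tau|^2\le d^{-1/4}.$$
Thus $Z_\tau\to1$ in probability.

On the event just described, choose $i$ with $t_i\le\tau<t_{i+1}$. The measure $\mathbf 1_{U_i}L_\tau\pi$ has mass in $[1/4,3/2]$. By (4.12), its normalization is admissible. Lemma 4.3, together with the bound $d^{-2}$ on the removed mass, yields
$$|v_\tau|\le\tilde O(d^{-1/4})+\gamma d^{-3/2}<d^{-1/8}.$$
Consequently $\tau=R$ with probability $1-o(1)$, and $Z_R\to1$ in probability. The total variation distance equals $\mathbb E(1-Z_R)_+$, which tends to zero. All estimates are uniform, so randomized algorithms are covered by conditioning on their random choices. □

*Proof of the lower bound in Theorem 1.1.* A standard net argument gives a constant $C_3\ge1$ with $\|\mathcal W\|\le C_3\sqrt d$ with probability $1-o(1)$. Take $\gamma=C_3(\alpha+2)$. On this event,
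$$\|\mathcal B\|\le C_3\sqrt d\ \text{ under }H_0,\qquad \|\mathcal B\|\ge C_3(\alpha+1)\sqrt d\ \text{ under }H_1 .$$
An approximation within a factor $\alpha$ therefore identifies either hypothesis with probability at least $2/3-o(1)$.

For $\alpha\le n^{c_1/2}$ and large $n$, the first condition of (4.4) holds. By Theorem 4.5, the second must fail. Hence
$$N\ge c\,d^{m-1}\gamma^{-4(m-1)/(2m-3)},$$
which is the lower bound in (1.1). □

## 5. CONCLUSIONS AND DISCUSSIONS

For every fixed order $m\ge3$ and $1\le\alpha\le n^c$, we have determined up to constants the number of tensor–vector products needed to approximate the Z-eigenvalue of largest magnitude. The two ingredients of SSPM, exact solution on a subspace and a random phase, attain this number once the first subspace has the right dimension and its objective is changed to $|\mathcal A\mathbf x^{m-1}|^2$. No choice of shifts, restarts or search spaces can lower the order.

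Some restriction on $\alpha$ is necessary. Contracting $m-2$ modes with a random vector and applying a matrix power method gives a factor $O(n^{(m-2)/2})$ with $O(\log n)$ products; compare [7, 12]. Our constant $c$ is small and has not been optimized, and the intermediate range is not settled here. For even $m$, the upper bound concerns $\max\{|\lambda_{\max}|,|\lambda_{\min}|\}$, while the lower bound applies to each extreme eigenvalue separately. Finally, the exhaustive search in Step 1 makes Algorithm 2.1 a theoretical method. Determining the best trade-off under polynomial running time is a separate problem.
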